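\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{eg}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Error bounds for Lipschitz complementarity systems under constant rank of the subspace component, with an application to bilevel programs}
\author{Claude}
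\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Xu and Ye studied systems of Lipschitz inequalities, smooth equalities, complementarity constraints and an abstract constraint. They derived an error bound from the relaxed constant positive linear dependence condition (RCPLD), assuming strict complementarity and Clarke regularity. We remove strict complementarity, and we allow arbitrary Lipschitz inequalities when RCPLD is stated with Clarke subgradients. We also obtain the error bound under a nonsmooth version of the constant rank of the subspace component condition (CRSC), which can hold when RCPLD fails. The abstract set is assumed to be subsmooth at the reference point. The proof constructs continuous retractions onto systems without complementarity constraints and combines them by the Poincar\'e--Miranda theorem. Examples show that limiting subgradients cannot replace Clarke subgradients and that the assumption on the set cannot be omitted. As an application we obtain exact penalties for bilevel programs with a Lipschitz value function.

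\section{Introduction}

A constraint qualification that yields an error bound gives more than Lagrange multipliers. It controls the distance to the feasible region by the constraint violation, and it makes the usual penalty functions exact.

For smooth equalities and inequalities, several conditions of constant rank type have this property. Andreani, Haeser, Schuverdt and Silva introduced the relaxed constant positive linear dependence condition (RCPLD) in \cite{RCPLD}, and the weaker constant rank of the subspace component condition (CRSC) in \cite{CRSC}. The latter is also known as the relaxed Mangasarian--Fromovitz condition \cite{KMO}. Guo, Zhang and Lin \cite{GZL} proved that CRSC gives an error bound for continuously differentiable data. For smooth complementarity systems they obtained an error bound from RCPLD and strict complementarity. Other variants of RCPLD and CRSC for such systems, with error bounds under additional assumptions, are due to Chieu and Lee \cite{CL} and Ramos \cite{Ramos}.

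Xu and Ye \cite{XY} considered the nonsmooth system
\begin{equation}\label{sys}
g(x)\le 0,\qquad h(x)=0,\qquad (G_i(x),H_i(x))\in\Omega\ \ (i=1,\dots,p),\qquad x\in C .
\end{equation}
Here $g:\R^d\to\R^n$ is locally Lipschitz, $h,G,H$ are continuously differentiable, $\Omega:=\{(s,t)\in\R^2_+:st=0\}$, and $C=C_1\times\dots\times C_l$ is a product of closed sets. We write $\cF$ for the solution set, fix $x^*\in\cF$, and put
\begin{align*}
I_g^*&:=\{i:g_i(x^*)=0\}, & \mathcal I^*&:=\{i:G_i(x^*)=0<H_i(x^*)\},\\
\mathcal J^*&:=\{i:G_i(x^*)=0=H_i(x^*)\}, & \mathcal K^*&:=\{i:G_i(x^*)>0=H_i(x^*)\}.
\end{align*}
The {\em error bound property} holds at $x^*$ if, for some $\alpha>0$,
\begin{equation}\label{EB}
d_{\cF}(x)\le\alpha\,\phi(x)\quad\text{for all $x\in C$ near $x^*$},
\end{equation}
where $\phi(x):=\|g_+(x)\|+\|h(x)\|+\sum_{i=1}^p d_\Omega(G_i(x),H_i(x))$.

Xu and Ye extended RCPLD to (\ref{sys}) and showed that it is a constraint qualification for M-stationarity. Their error bound \cite[Theorem 3.2 and Corollary 3.1]{XY} also requires strict complementarity, that is $\mathcal J^*=\emptyset$, and regularity of the $g_i$ and of $C$ around $x^*$. In \cite{XY2} they avoided strict complementarity by imposing RCPLD on every branch of the system, still with regular $g_i$. Mehlitz \cite{Meh2} considered RCPLD with limiting and with Clarke subgradients, and showed that each version implies a form of asymptotic regularity. Asymptotic regularity alone does not give an error bound \cite{Meh1}.

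To state our conditions, we attach to (\ref{sys}) finitely many systems without complementarity constraints. Put $e:=(h,G_{\mathcal I^*},H_{\mathcal K^*})$, and let $\cE$ be the family of the components of $e$ and of $-e$. A {\em pattern} $\sigma$ assigns to each $i\in\mathcal J^*$ one of the four groups
$$
\emptyset,\qquad \{G_i\},\qquad \{H_i\},\qquad \{-G_i,-H_i\}.
$$
Let $\cA_\sigma$ be the indexed family made up of $\cE$, the $g_i$ with $i\in I_g^*$, and the assigned groups. All its members vanish at $x^*$. We set
$$
\cF_\sigma:=\{x\in C: f(x)\le0\ \text{for all } f\in\cA_\sigma\}.
$$

Let $\cA$ be a finite family of locally Lipschitz functions. A {\em selection} for $\cA$ at $x\in C$ is a family of vectors $a=(a_i)_{i\in\cA\cup B}$, where $B\subseteq\{1,\dots,l\}$, such that
\begin{itemize}
\item $a_f$ lies in the Clarke subdifferential $\partial^cf(x)$, for $f\in\cA$;
\item $a_j$ is a unit vector in $\{0\}\times\dots\times\cN_{C_j}(x_j)\times\dots\times\{0\}$, for $j\in B$.
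\end{itemize}
A convergent sequence of selections is understood to have a fixed $B$. A {\em relation} of a finite family of vectors $a$ is a vector $\lambda$ with $\sum_i\lambda_ia_i=0$. We put
$$
J(a):=\{i:\ \lambda_i>0\ \text{for some relation $\lambda\ge0$ of $a$}\}.
$$
The vectors indexed by $J(a)$ span the largest subspace contained in the convex cone generated by $a$.

\begin{defn}[CRSC]\label{dCRSC}
The family $\cA$ satisfies CRSC at $\bar x\in C$ if, whenever $C\ni x^k\to\bar x$ and selections $a^k$ for $\cA$ at $x^k$ converge to $a$,
\begin{equation}\label{rank}
\rank\,(a^k_i)_{i\in J(a)}=\rank\,(a_i)_{i\in J(a)}\quad\text{for all large }k.
\end{equation}
If this is required only of sequences with $x^k\ne\bar x$, we speak of punctured CRSC. System (\ref{sys}) satisfies CRSC at $x^*$ if every $\cA_\sigma$ does.
\end{defn}

\begin{defn}[Clarke RCPLD]\label{dRCPLD}
System (\ref{sys}) satisfies Clarke RCPLD at $x^*$ if the following hold.
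\begin{itemize}
\item[{\rm(i)}] The Jacobian $\nabla e(x)$ has constant rank near $x^*$.
\item[{\rm(ii)}] Let $\sigma$ be a pattern and $\cS\subseteq\cA_\sigma\setminus\cE$. Let $a^k\to a$ be selections for $\cS$ at points $x^k\in C\setminus\{x^*\}$ with $x^k\to x^*$. If a nontrivial nonnegative combination of the $a_i$ lies in the range of $\nabla e(x^*)^T$, then for all large $k$ a nontrivial linear combination of the $a_i^k$ lies in the range of $\nabla e(x^k)^T$.
\end{itemize}
\end{defn}

\begin{remark}\rm
Definition \ref{dRCPLD} restates \cite[Definition 1.1]{XY} with $\partial^c g_i$ in place of the limiting subdifferential $\partial g_i$. Indeed, the sign rule used there for $i\in\mathcal J^*$ is that $\lambda_i^G,\lambda_i^H>0$ or $\lambda_i^G\lambda_i^H=0$. This says that $-\lambda_i^GG_i-\lambda_i^HH_i$ is a nonnegative combination of one of the four groups. The nonzero blocks of a normal vector have been normalized. In particular, the two definitions agree when the $g_i$ are subdifferentially regular around $x^*$.

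For smooth $g$, $p=0$ and $C=\R^d$, Definition \ref{dCRSC} is the condition of \cite{CRSC}.
\end{remark}

Our main result, Theorem \ref{main}, concerns sets $C$ that are subsmooth at $x^*$, such as convex or prox-regular sets. It states that CRSC implies (\ref{EB}), and that Clarke RCPLD does too if $C$ is Clarke regular around $x^*$. Compared with \cite[Corollary 3.1]{XY}, there are three gains.
\begin{itemize}
\item The $g_i$ may be arbitrary Lipschitz functions, with no regularity or piecewise smooth structure.
\item RCPLD may be replaced by CRSC, which is strictly weaker already for smooth equalities and inequalities.
\item Strict complementarity is not needed, and individual branches need not have an error bound.
\end{itemize}
Subsmoothness is not among the stated hypotheses of \cite{XY}, but the proof there uses the subsmoothness inequality. We do not settle the case of Clarke regular sets that are not subsmooth; see Remark \ref{rem-sub}.

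The proof is topological. We first construct a continuous retraction onto each $\cF_\sigma$ that moves points by at most a multiple of their distance to $\cF_\sigma$. This uses a pseudo-gradient flow, a device from nonsmooth critical point theory \cite{Chang}. The retractions then allow us to map a cube into $C$ in such a way that the Poincar\'e--Miranda theorem produces a complementary point. Harder \cite{Harder} earlier used that theorem on the dual side, to combine multipliers of the branches of a complementarity problem.

The nonregular case matters for bilevel programs. Their value function reformulation contains a constraint $f(x,y)-V(x)\le0$, and $-V$ is not regular at a convex kink of $V$.

Section 2 contains the tools, and Section 3 proves the error bound. Section 4 gives sufficient conditions for CRSC and examples. Section 5 treats bilevel programs.

Norms are Euclidean unless marked otherwise. We write $\B_\delta(x)$ for an open ball, $\bar\B$ for the closed unit ball and $\co$ for the convex hull. For a family $\cA$ we put $r_\cA(x):=\max(\{0\}\cup\{f(x):f\in\cA\})$. The number $L$ is a Lipschitz constant for all members of all $\cA_\sigma$ on a fixed ball around $x^*$, and all neighborhoods are taken inside this ball.

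\section{Background and preliminaries}

We follow \cite{Clarke,RW}. The limiting normal cone of a closed set $Z$ is $\cN_Z$, and $\partial^cf=\co\partial f$ for locally Lipschitz $f$. The maps $\cN_Z$ and $\partial^cf$ have closed graphs, $\partial^c f$ is locally bounded, and $\cN_C(x)=\prod_j\cN_{C_j}(x_j)$. Hence any selections at points $x^k\to\bar x$ have a subsequence that converges to a selection at $\bar x$.

If $y$ is a nearest point of $Z$ to $z$, the nonnegative multiples of $z-y$ are called proximal normals at $y$. Every limiting normal is a limit of proximal normals at nearby points. The set $C$ is Clarke regular at $\bar x$ if each $\eta\in\cN_C(\bar x)$ satisfies $\langle\eta,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in C$. In that case $\cN_C(\bar x)$ is convex.

The following notion comes from \cite{ADT}. We use it with limiting normals.

\begin{defn}
The set $C$ is subsmooth at $x^*$ if for every $\varepsilon>0$ there is $\delta>0$ such that
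\begin{equation}\label{sub}
\langle\eta,x-y\rangle\le\varepsilon\|\eta\|\,\|x-y\|\quad\text{for all } x,y\in C\cap\B_\delta(x^*),\ \eta\in\cN_C(y).
\end{equation}
\end{defn}
Convex sets, prox-regular sets and $C^1$ submanifolds have this property. It implies Clarke regularity at $x^*$.

\begin{proposition}[see \cite{Clarke,RW}]\label{calc}
Let $f$ be locally Lipschitz and let $Z$ be nonempty and closed.
\begin{itemize}
\item[{\rm(i)}] Let $x^k\neq y^k$ tend to $\bar x$, with $(x^k-y^k)/\|x^k-y^k\|\to w$ and $f(x^k)-f(y^k)\le o(\|x^k-y^k\|)$. Then $\langle v,w\rangle\le0$ for some $v\in\partial^cf(\bar x)$.
\item[{\rm(ii)}] For $x\in Z$ we have $\partial^cd_Z(x)=\co(\cN_Z(x)\cap\bar\B)$. For $x\notin Z$, the set $\partial^cd_Z(x)$ is the convex hull of the vectors $(x-y)/d_Z(x)$, where $y$ runs over the nearest points of $Z$ to $x$.
\item[{\rm(iii)}] If $x$ is a local minimizer of $f$ on $Z$, then $0\in\partial f(x)+\cN_Z(x)$. Moreover, $x$ is an unconstrained local minimizer of $f+Kd_Z$ whenever $K$ is a Lipschitz constant for $f$ near $x$.
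\end{itemize}
\end{proposition}
Part (i) follows at once from Lebourg's mean value theorem. We also use the standard sum, maximum and chain rules.

\begin{proposition}[Poincar\'e--Miranda; see \cite{Kulpa}]\label{PM}
Let $\Theta:[0,1]^N\to\R^N$ be continuous. Suppose that, for each $i$, $\Theta_i(s)\le0$ when $s_i=0$ and $\Theta_i(s)\ge0$ when $s_i=1$. Then $\Theta$ has a zero.
\end{proposition}

The next lemma is the linear algebra behind the smooth theory of CRSC \cite{CRSC,KMO}.

\begin{lemma}\label{lin}
Let $a^k\to a$ be finite families of vectors satisfying (\ref{rank}). There is $M>0$ such that, for all large $k$,
\begin{itemize}
\item[{\rm(i)}] $J(a^k)=J(a)$;
\item[{\rm(ii)}] every nonnegative combination $w$ of the $a_i^k$ can be written as $\sum_i\lambda_ia_i^k$ with $\lambda\ge0$ and $\|\lambda\|_1\le M\|w\|$.
\end{itemize}
\end{lemma}
{\bf Proof.} Let $J:=J(a)$, and let $A_k$ and $A$ be the matrices with columns $a_i^k$ and $a_i$, $i\in J$. By (\ref{rank}), the pseudoinverses satisfy $A_k^+\to A^+$. Adding nonnegative relations gives $\beta\in\ker A$ with all entries positive. Then $\beta^k:=(I-A_k^+A_k)\beta$ lies in $\ker A_k$ and tends to $\beta$. Thus $J\subseteq J(a^k)$ for large $k$.

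Put $Q_k:=I-A_kA_k^+$ and $Q:=I-AA^+$. Then $0\notin\co\{Qa_i:i\notin J\}$. Otherwise $a$ would have a relation that is nonnegative and nonzero off $J$, and adding a large multiple of $\beta$ would contradict the definition of $J$. So there is $\gamma>0$ such that, for large $k$ and every $w=\sum_i\lambda_ia_i^k$ with $\lambda\ge0$,
$$
\gamma\sum_{i\notin J}\lambda_i\le\|Q_kw\|\le\|w\|.
$$
Taking $w=0$ gives $J(a^k)\subseteq J$. In general, $w':=\sum_{i\in J}\lambda_ia_i^k$ has norm $O(\|w\|)$, uniformly in $k$. We have $w'=A_k(A_k^+w'+t\beta^k)$ for all $t$, and the coefficients are nonnegative for some $t=O(\|w\|)$. This proves (ii). \BOX

Our retractions come from the following lemma. It does not assume that the local minimizers of $\psi$ are zeros of $\psi$.

\begin{lemma}\label{flow}
Let $\psi\ge0$ be Lipschitz on $\B_\rho(x^*)$, with $\psi(x^*)=0$, and let $c>0$. Suppose that each $x\in\B_\rho(x^*)$ either is a local minimizer of $\psi$ or satisfies $\|\xi\|\ge c$ for all $\xi\in\partial^c\psi(x)$. Then there are a ball $U$ around $x^*$ and a continuous map $\pi:U\to\{\psi=0\}$ such that $\|\pi(x)-x\|\le2\psi(x)/c$.
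\end{lemma}
{\bf Proof.} Let $O$ be the set of points of $\B_\rho(x^*)$ that are not local minimizers. It equals $\{x:0\notin\partial^c\psi(x)\}$, so it is open. For $x\in O$, separation gives a unit vector $u$ with $\langle\xi,u\rangle\le-c$ for all $\xi\in\partial^c\psi(x)$. The same vector gives the bound $-c/2$ at all points near $x$. A partition of unity therefore yields a smooth vector field $X$ on $O$ with $\|X\|\le1$ and $\langle\xi,X(x)\rangle\le-c/2$ for $\xi\in\partial^c\psi(x)$. Along its trajectories, $\psi$ decreases at rate at least $c/2$.

Choose $U$ so that $\|x-x^*\|+2\psi(x)/c<\rho/2$ on $U$. The maximal forward trajectory from $x\in U\cap O$ exists for a time at most $2\psi(x)/c$. It therefore converges to a point $\pi(x)\in\B_\rho(x^*)$, and $\pi(x)\notin O$ by maximality. For $x\in U\setminus O$, take the constant trajectory and $\pi(x):=x$. In both cases $\pi(x)$ is a local minimizer and $\|\pi(x)-x\|\le2\psi(x)/c$.

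To prove continuity at $x$, put $z:=\pi(x)$. Take any $\varepsilon>0$ so small that $\psi\ge\psi(z)$ on $z+\varepsilon\bar\B\subset\B_\rho(x^*)$. Consider the open neighborhood
$$
W:=\{y:\ \|y-z\|+2|\psi(y)-\psi(z)|/c<\varepsilon\}
$$
of $z$. If a trajectory from $y\in W$ reached the boundary of $\B_\varepsilon(z)$ at time $t$, then $t\ge\varepsilon-\|y-z\|$ and $\psi(z)\le\psi(y)-ct/2$. These inequalities contradict $y\in W$. The trajectory from $x$ meets $W$. By continuous dependence on initial data, so do the trajectories from all $x'$ near $x$; if $x\notin O$, this happens at time zero. Thus $\|\pi(x')-z\|\le\varepsilon$.

Finally, the value of $\psi$ at a local minimizer is its minimum over some ball with rational center and radius. There are only countably many such values. So $\psi(\pi(U))$ is a countable connected subset of $\R$. It contains $\psi(x^*)=0$, and hence equals $\{0\}$. \BOX

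\section{CRSC and RCPLD as sufficient conditions for error bounds}

\begin{thm}\label{main}
Let $x^*\in\cF$ and let $C$ be subsmooth at $x^*$. Assume one of the following:
\begin{itemize}
\item[{\rm(a)}] system (\ref{sys}) satisfies CRSC at $x^*$;
\item[{\rm(b)}] system (\ref{sys}) satisfies Clarke RCPLD at $x^*$, and $C$ is Clarke regular around $x^*$.
\end{itemize}
Then the error bound property (\ref{EB}) holds at $x^*$.
\end{thm}

\begin{remark}\label{rem-sub}\rm
The proof of \cite[Theorem 3.2]{XY} uses the estimate $\langle\xi^k,x^k-y^k\rangle\le\frac14\|x^k-y^k\|$ for bounded $\xi^k\in\cN_C(y^k)$, where both $x^k$ and $y^k$ move towards $x^*$ in $C$. This follows from (\ref{sub}), but not from Clarke regularity. For example, the set $\{x_2=0\}\cup\{x_2=x_1^2\}$ is Clarke regular everywhere, and the estimate fails for $y^k=(1/k,0)$, $x^k=(1/k,1/k^2)$ and $\xi^k=(0,1)$. The assumptions on $C$ in case (b) are thus those of \cite{XY} with this estimate made explicit.
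\end{remark}

Case (b) needs some separate work because Definition \ref{dRCPLD}, like the definition in \cite{XY}, tests only points $x^k\neq x^*$. For instance, the constraint $\|x\|\le0$ satisfies Clarke RCPLD at the origin but not CRSC. The link between the two conditions is as follows.

\begin{lemma}\label{link}
Under Clarke RCPLD at $x^*$, every family $\cA$ with $\cE\subseteq\cA\subseteq\cA_\sigma$ satisfies punctured CRSC at $x^*$.
\end{lemma}
{\bf Proof.} Let $a^k\to a$ be selections at points $x^k\to x^*$ with $x^k\ne x^*$. Let $P_k$ and $P$ be the orthogonal projections onto $\ker\nabla e(x^k)$ and $\ker\nabla e(x^*)$. Since $\nabla e$ has constant rank, $P_k\to P$. For the indices $i\notin\cE$ put $b_i^k:=P_ka_i^k$ and $b_i:=Pa_i$. Then $J(a)=\cE\cup J(b)$, so it suffices to prove (\ref{rank}) for $b^k\to b$.

The space of relations of $(b_i)_{i\in J(b)}$ contains a vector with all entries positive. It therefore has a basis of unit vectors that generate extreme rays of the cone of nonnegative relations. Let $\lambda$ be one of them, with support $T$. By extremality, every relation of $(b_i)_{i\in T}$ is a multiple of $\lambda$. By Definition \ref{dRCPLD}(ii), the family $(b_i^k)_{i\in T}$ has a unit relation $\lambda^k$ for large $k$. The only possible cluster points of $\lambda^k$ are $\pm\lambda$, so $\lambda^k\to\lambda$ after a choice of signs.

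Doing this for each basis vector shows that $\rank(b_i^k)_{i\in J(b)}\le\rank(b_i)_{i\in J(b)}$ for large $k$. The reverse inequality holds by lower semicontinuity of the rank. \BOX

From now on, all families are subfamilies of some $\cA_\sigma$. For $x\in C$ and $t\ge0$ put
$$
\Lambda_\cA(x;t):=\Big\{\sum_{f\in\cA}\lambda_fv_f+\eta:\ \lambda\ge0,\ \|\lambda\|_1\le t,\ v_f\in\partial^cf(x),\ \eta\in\cN_C(x)\Big\},
$$
and let $\Lambda_\cA(x)$ be the union of these sets over $t$. The map $(x,t)\mapsto\Lambda_\cA(x;t)$ has closed graph. Its value is convex whenever $\cN_C(x)$ is convex. The penalty argument in the next proof is modeled on that of \cite[Theorem 3.1]{XY}.

\begin{lemma}\label{normal}
Let $\cA$ satisfy punctured CRSC at $x^*$. There are $M,\delta>0$ such that the following hold for every $y\in C\cap\B_\delta(x^*)$ and every set $Z=\{x\in C:f(x)\le b_f,\ f\in\cA\}$, with $b\in\R^{\cA}$, that contains $y$.
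\begin{itemize}
\item[{\rm(i)}] If $y\ne x^*$, then $\cA$ satisfies CRSC at $y$.
\item[{\rm(ii)}] If $y\ne x^*$, then $\cN_Z(y)\cap\bar\B\subseteq\Lambda_\cA(y;M)$.
\item[{\rm(iii)}] If $y=x^*$, then every proximal normal to $Z$ at $y$ lies in $\Lambda_\cA(x^*)$.
\end{itemize}
\end{lemma}
{\bf Proof.} Suppose that CRSC fails at points $y^k\to x^*$ with $y^k\ne x^*$. Then there are selections $a^k$ at $y^k$, and $\tilde a^k$ at points $\tilde y^k\neq x^*$, such that $\tilde y^k-y^k\to0$, $\tilde a^k-a^k\to0$, and the two selections have different ranks on $J(a^k)$. Along a subsequence, both converge to a selection $a$. For large $k$, Lemma \ref{lin}(i) gives $J(a^k)=J(a)$, and then (\ref{rank}) makes the two ranks equal. This contradiction proves (i).

Next we claim that, for some $M,\delta>0$,
\begin{equation}\label{BM}
x\in C,\quad 0<\|x-x^*\|<\delta,\quad w\in\Lambda_\cA(x)\quad\Longrightarrow\quad w\in\Lambda_\cA(x;M\|w\|).
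\end{equation}
Otherwise there are $x^k\to x^*$, with $x^k\neq x^*$, and $w^k\in\Lambda_\cA(x^k)\setminus\Lambda_\cA(x^k;k\|w^k\|)$. Each $w^k$ is a nonnegative combination of a selection at $x^k$. A convergent subsequence of these selections contradicts Lemma \ref{lin}(ii).

Now let $y\in\B_\delta(x^*)$ be a nearest point of $Z$ to $z$. Then $y$ is the only minimizer over $Z$ of $q(x):=\frac12\|x-z\|^2+\frac12\|x-y\|^2$. Let $x^k$ minimize $q+k\sum_{f\in\cA}(f-b_f)_+$ over $C$. The minimum is at most $q(y)$. So $\{x^k\}$ is bounded, and its cluster points lie in $Z$ and satisfy $q\le q(y)$. Thus $x^k\to y$.

The optimality condition gives $-\nabla q(x^k)\in\Lambda_\cA(x^k)$, and $-\nabla q(x^k)\to z-y$. If $x^k\ne x^*$ infinitely often, then (\ref{BM}) yields $z-y\in\Lambda_\cA(y;M\|z-y\|)$. Otherwise $x^k=y=x^*$ for large $k$, and $z-y\in\Lambda_\cA(x^*)$. This proves (iii), and it proves (ii) for proximal normals. Taking limits of proximal normals completes the proof. \BOX

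Call $f\in\cA$ {\em degenerate} at $\bar x$ if $f\in J(a)$ for some selection $a$ for $\cA$ at $\bar x$. Let $D(\cA,\bar x)$ be the family of degenerate members. For $\cR=D(\cA,\bar x)$, every nonnegative relation of a selection at $\bar x$ vanishes on $\cA\setminus\cR$. Consequently
\begin{equation}\label{restrict}
D(\cR,\bar x)=\cR,\qquad\text{and $\cR$ satisfies CRSC at $\bar x$ if $\cA$ does.}
\end{equation}
For the second assertion, suppose that a sequence of selections for $\cR$ violates the rank equality for every $k$. Extend them to selections for $\cA$ and pass to a convergent subsequence. The extension does not change the set $J$ of the limit, so CRSC fails for $\cA$.

The next lemma takes the place of subdifferential regularity. The mean value theorem gives information about one subgradient only, and the lemma extends it to all subgradients of a degenerate function.

\begin{lemma}\label{rigid}
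Let $\cA$ satisfy CRSC at $\bar x$, let $a=(a_i)_{i\in\cA\cup B}$ be a selection at $\bar x$, and let $w\in\R^d$. Suppose that $\langle a_j,w\rangle\le0$ for $j\in B$, and that each $f\in\cA$ has some $v_f\in\partial^cf(\bar x)$ with $\langle v_f,w\rangle\le0$. Then $w\perp\partial^cf(\bar x)$ for every $f\in\cA\cap J(a)$.
\end{lemma}
{\bf Proof.} Keep the normals $a_j$ fixed, and let the subgradients vary over the convex set $\prod_{f\in\cA}\partial^cf(\bar x)$. By CRSC with $x^k=\bar x$ and Lemma \ref{lin}(i), the set $J$ of the resulting selection is locally constant. By connectedness it always equals $J(a)$. So each of these selections has a nonnegative relation whose support is exactly $J(a)$.

Take such a relation for the selection formed by the $v_f$ and the $a_j$, and pair it with $w$. All terms are nonpositive, so all vectors of this selection indexed by $J(a)$ are orthogonal to $w$. Now fix $f\in\cA\cap J(a)$ and replace $v_f$ alone by an arbitrary $v\in\partial^cf(\bar x)$. Pairing the new relation with $w$ gives $\langle v,w\rangle=0$. \BOX

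It follows that no degenerate function can decrease unless another one increases.

\begin{lemma}\label{active}
Let $C$ be subsmooth at $x^*$ and let $\cR$ satisfy punctured CRSC at $x^*$. There is $\delta>0$ with the following property. Let $\bar x\in C\cap\B_\delta(x^*)$ be a point at which $C$ is Clarke regular, $\cR$ satisfies CRSC, and $D(\cR,\bar x)=\cR$. Then, for all $z\in C$ sufficiently close to $\bar x$,
$$
f(z)\le f(\bar x)\ \text{ for all }f\in\cR\quad\Longrightarrow\quad f(z)=f(\bar x)\ \text{ for all }f\in\cR .
$$
\end{lemma}
{\bf Proof.} Take $M$ and $\delta$ from Lemma \ref{normal}. Shrink $\delta$ so that (\ref{sub}) holds with $\varepsilon=1/(2+2ML)$. Suppose that the implication fails at points $z^k\to\bar x$. The set
$$
Z_k:=\{x\in C:f(x)\le f(z^k),\ f\in\cR\}
$$
contains $z^k$ but not $\bar x$. Let $y^k$ be a nearest point of $Z_k$ to $\bar x$. Then $y^k\to\bar x$, and we may assume that $u^k:=(\bar x-y^k)/\|\bar x-y^k\|$ converges to some $u$.

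Clarke regularity gives $\langle\eta,-u\rangle\le0$ for all $\eta\in\cN_C(\bar x)$. Since $f(y^k)\le f(\bar x)$, Proposition \ref{calc}(i) gives $v_f\in\partial^cf(\bar x)$ with $\langle v_f,-u\rangle\le0$ for each $f\in\cR$. So Lemma \ref{rigid} applies, with $w=-u$, to every selection at $\bar x$. As $D(\cR,\bar x)=\cR$, we obtain $u\perp\partial^cf(\bar x)$ for all $f\in\cR$.

Whether or not $\bar x=x^*$, we have $y^k\ne x^*$ for large $k$. By Lemma \ref{normal}(ii), $u^k=\sum_f\lambda_f^kv_f^k+\eta^k$, where $\|\lambda^k\|_1\le M$, $v_f^k\in\partial^cf(y^k)$ and $\eta^k\in\cN_C(y^k)$. In particular $\|\eta^k\|\le1+ML$. Cluster points of $v_f^k$ lie in $\partial^cf(\bar x)$, so $\langle v_f^k,u^k\rangle\to0$. By (\ref{sub}),
$$
1=\langle u^k,u^k\rangle\le o(1)+\varepsilon(1+ML)=o(1)+\tfrac12,
$$
a contradiction. \BOX

Assume now the hypotheses of Theorem \ref{main} and fix a pattern $\sigma$. We first treat a part of the system that defines $\cF_\sigma$. Put
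\begin{equation}\label{Z}
\cR:=\begin{cases}D(\cA_\sigma,x^*)&\text{in case (a)},\\ \cE&\text{in case (b)},\end{cases}
\qquad Z:=\{x\in C:f(x)\le0,\ f\in\cR\}.
\end{equation}
By (\ref{restrict}) in case (a), and by Lemma \ref{link} in case (b), $\cR$ satisfies punctured CRSC at $x^*$. Let $M$ be its constant from Lemma \ref{normal}.

\begin{lemma}\label{core}
There is $\kappa>0$ such that, for all $x$ near $x^*$,
\begin{itemize}
\item[{\rm(i)}] $d_Z(x)\le\kappa\, r_\cR(x)$ if $x\in C$;
\item[{\rm(ii)}] $\|\xi\|\ge\frac12$ for all $\xi\in\partial^cd_Z(x)$ if $x\notin Z$.
\end{itemize}
\end{lemma}
{\bf Proof.} Consider points $x^k\in C$ and $y^k\in Z$, both tending to $x^*$, such that
\begin{equation}\label{pair}
x^k\ne y^k,\qquad r_\cR(x^k)=o(\|x^k-y^k\|),\qquad \frac{x^k-y^k}{\|x^k-y^k\|}\to w .
\end{equation}

Step 1: We show that $w\perp\partial^cf(x^*)$ for all $f\in\cR$. In case (b) we have $e(y^k)=0$ and $\|e(x^k)\|=o(\|x^k-y^k\|)$, so $\nabla e(x^*)w=0$, as required.

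In case (a), Lemma \ref{active} applies at $\bar x=x^*$ by (\ref{restrict}). It shows that every $f\in\cR$ vanishes on $Z$ near $x^*$. Hence $f(x^k)-f(y^k)\le o(\|x^k-y^k\|)$, and there are $v_f\in\partial^cf(x^*)$ with $\langle v_f,w\rangle\le0$.

Fix $f_0\in\cR$. We claim that for large $k$ there is a selection $a^k$ for $\cR$ at $y^k$ with $f_0\in J(a^k)$. If $y^k=x^*$, this follows from (\ref{restrict}). Otherwise we use that $y^k$ is a local minimizer of $f_0$ on $Z$. Proposition \ref{calc}(iii) and Lemma \ref{normal}(ii) give $0\in\partial^cf_0(y^k)+\Lambda_\cR(y^k)$. Since $\partial^cf_0(y^k)$ is convex, the two terms belonging to $f_0$ combine into a positive multiple of a single subgradient. This proves the claim.

Along a subsequence, $a^k\to a$. By Lemma \ref{lin}(i), $f_0\in J(a)$. By (\ref{sub}), the normals in $a$ satisfy $\langle a_j,w\rangle\le0$. Lemma \ref{rigid} now gives $w\perp\partial^cf_0(x^*)$.

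Step 2: Let $u^k$ be unit proximal normals to $Z$ at $y^k$. We show that
\begin{equation}\label{angle}
\limsup_{k\to\infty}\langle u^k,w\rangle\le0 .
\end{equation}
Along a subsequence with $y^k\ne x^*$ we have $u^k\in\Lambda_\cR(y^k;M)$. The subgradient terms contribute $o(1)$ to $\langle u^k,w\rangle$, by Step 1. The normal term is bounded, and it contributes at most $o(1)$, by (\ref{sub}).

Along a subsequence with $y^k=x^*$, inequality (\ref{sub}) gives $\langle\eta,w\rangle\le0$ for all $\eta\in\cN_C(x^*)$. Then $\langle u^k,w\rangle\le0$ by Lemma \ref{normal}(iii) and Step 1.

Step 3: If (i) fails, there are $x^k\to x^*$ in $C$ with $d_Z(x^k)>k\,r_\cR(x^k)$. Let $y^k$ be a nearest point of $Z$ to $x^k$. Then (\ref{pair}) holds along a subsequence, and $u^k:=(x^k-y^k)/\|x^k-y^k\|$ violates (\ref{angle}).

For (ii), suppose that points $z^k\notin Z$ tending to $x^*$ have nearest points $x^k,y^k\in Z$ with $\|x^k-y^k\|>\frac12d_Z(z^k)$. Put $u^k:=(z^k-y^k)/d_Z(z^k)$. From $\|z^k-x^k\|=\|z^k-y^k\|$ we get
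$$
\Big\langle u^k,\frac{x^k-y^k}{\|x^k-y^k\|}\Big\rangle=\frac{\|x^k-y^k\|}{2d_Z(z^k)}>\frac14 .
$$
Since $r_\cR(x^k)=0$, this again contradicts (\ref{angle}) along a subsequence. So for $x\notin Z$ near $x^*$, the unit vectors in Proposition \ref{calc}(ii) lie within distance $\frac12$ of one another. Their convex combinations therefore have norm at least $\frac12$. \BOX

\begin{thm}\label{retract}
Under the hypotheses of Theorem \ref{main}, there are $\beta>0$ and a ball $U$ around $x^*$ such that, for every pattern $\sigma$,
\begin{itemize}
\item[{\rm(i)}] $d_{\cF_\sigma}(x)\le\beta\,r_{\cA_\sigma}(x)$ for all $x\in C\cap U$;
\item[{\rm(ii)}] there is a continuous map $\pi_\sigma:U\to\cF_\sigma$ with $\|\pi_\sigma(x)-x\|\le\beta\,d_{\cF_\sigma}(x)$ for all $x\in U$.
\end{itemize}
\end{thm}
{\bf Proof.} There are finitely many patterns, so we may fix one. With $\cR$ and $Z$ as in (\ref{Z}), put
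$$
\varphi:=r_{\cA_\sigma\setminus\cR},\qquad K:=2L+2,\qquad \psi:=\varphi+Kd_Z .
$$
The zero set of $\psi$ is $\cF_\sigma$. Near $x^*$ we have $\psi\le(L+K)d_{\cF_\sigma}$. By Lemma \ref{core}(i), we also have $\psi\le(1+K\kappa)r_{\cA_\sigma}$ on $C$ near $x^*$. Both assertions thus follow once we verify the hypothesis of Lemma \ref{flow} for some $\rho,c>0$.

Suppose that it fails for all $\rho$ and $c$. Then there are points $x^k\to x^*$ that are not local minimizers of $\psi$, and $\xi^k\in\partial^c\psi(x^k)$ with $\xi^k\to0$. In particular $\psi(x^k)>0$, so $x^k\ne x^*$. For large $k$ we have $x^k\in Z$, since otherwise Lemma \ref{core}(ii) would give $\|\xi^k\|\ge K/2-L=1$. Hence $\varphi(x^k)>0$. Passing to a subsequence, we may assume that
$$
\cS:=\{f\in\cA_\sigma\setminus\cR:f(x^k)=\varphi(x^k)\}
$$
does not depend on $k$. Proposition \ref{calc}(ii) and Lemma \ref{normal}(ii) give
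\begin{equation}\label{xi}
\xi^k\in\co\bigcup_{f\in\cS}\partial^cf(x^k)+K\co\big(\Lambda_\cR(x^k;M)\cap\bar\B\big).
\end{equation}

Case (a). Pass to the limit in (\ref{xi}), using Carath\'eodory's theorem and the convexity of $\Lambda_\cR(x^*;M)$. We obtain
$$
0\in\co\bigcup_{f\in\cS}\partial^cf(x^*)+K\Lambda_\cR(x^*;M).
$$
So a member of $\cS$ belongs to $D(\cA_\sigma,x^*)=\cR$, a contradiction.

Case (b). Here $\cR=\cE$, and $\Lambda_\cE(x^k;M)$ is convex because $C$ is Clarke regular at $x^k$. By (\ref{xi}), $\xi^k$ is a nonnegative combination of a selection $a^k$ for $\cE\cup\cS$ at $x^k$. The coefficients are bounded, and those indexed by $\cS$ sum to one. Along a subsequence, $a^k\to a$ and the coefficients converge, so $J(a)$ meets $\cS$. By Lemmas \ref{link} and \ref{lin}(i), $J(a^k)$ meets $\cS$ for large $k$.

Thus $\cR_k:=D(\cE\cup\cS,x^k)$ contains $\cE$ and meets $\cS$. There are finitely many possibilities for $\cR_k$. By Lemma \ref{link}, Lemma \ref{normal}(i) and (\ref{restrict}), we can therefore apply Lemma \ref{active} to $\cR_k$ at $\bar x=x^k$ for large $k$.

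A point $z\in Z$ with $\varphi(z)<\varphi(x^k)$ satisfies $f(z)<f(x^k)$ for $f\in\cS$ and $f(z)=f(x^k)=0$ for $f\in\cE$. By Lemma \ref{active}, there is no such point near $x^k$. So $x^k$ is a local minimizer of $\varphi$ on $Z$. By Proposition \ref{calc}(iii), it is a local minimizer of $\psi$, contrary to its choice. \BOX

We can now restore the complementarity constraints. This step uses only the conclusion of Theorem \ref{retract} and the continuity of the data.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Let $x\in C$ be close to $x^*$. For $i\in\mathcal J^*$, let $\Phi_i$ be one of the functions $G_i,H_i$ such that $\Phi_i(x)=\min\{G_i(x),H_i(x)\}$. To each nonempty closed face $Q$ of the cube $[0,1]^{\mathcal J^*}$, including the cube itself, we attach the pattern
$$
\sigma(Q)_i:=\begin{cases}\{\Phi_i\}&\text{if $s_i=0$ on $Q$},\\ \{-G_i,-H_i\}&\text{if $s_i=1$ on $Q$},\\ \emptyset&\text{otherwise.}\end{cases}
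$$
If $Q'\subseteq Q$, then $\cF_{\sigma(Q')}\subseteq\cF_{\sigma(Q)}$.

The function $\min$ is $1$-Lipschitz on $\R^2$ and vanishes on $\Omega$. Hence $|\min\{G_i(x),H_i(x)\}|\le\phi(x)$ for all $i$. For $i\in\mathcal J^*$, this bounds $\Phi_i(x)$, $-G_i(x)$ and $-H_i(x)$ from above by $\phi(x)$. For $x$ near $x^*$ it also gives $\|e(x)\|_\infty\le\phi(x)$. So Theorem \ref{retract}(i) yields
$$
d_{\cF_{\sigma(Q)}}(x)\le t:=\beta\phi(x)\quad\text{for every face }Q.
$$
Put $N:=|\mathcal J^*|$, $t_0:=t$ and $t_{k+1}:=t_k+\beta(t_k+t)$. Then $t_k\le2(1+\beta)^kt$. For $x$ close enough to $x^*$, we have $x+t_N\bar\B\subset U$.

We construct a continuous map $\gamma$ on the cube such that
\begin{equation}\label{cube}
\gamma(Q)\subseteq\cF_{\sigma(Q)}\cap(x+t_{\dim Q}\bar\B)\quad\text{for every face }Q.
\end{equation}
At a vertex $Q$, let $\gamma$ be a nearest point of $\cF_{\sigma(Q)}$ to $x$. Suppose that $\gamma$ has been defined on the faces of dimension at most $k$, and let $\dim Q=k+1$. Then $\gamma$ maps the relative boundary of $Q$ into $\cF_{\sigma(Q)}\cap(x+t_k\bar\B)$. Extend it to a continuous map $\tilde\gamma:Q\to x+t_k\bar\B$ by sending the center of $Q$ to $x$ and interpolating linearly along rays. Set $\gamma:=\pi_{\sigma(Q)}\circ\tilde\gamma$ on $Q$.

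The boundary values do not change, because $\pi_{\sigma(Q)}$ fixes $\cF_{\sigma(Q)}\cap U$. Moreover $d_{\cF_{\sigma(Q)}}(\tilde\gamma(s))\le t_k+t$, so $\|\gamma(s)-x\|\le t_{k+1}$ on $Q$. This completes the construction.

By (\ref{cube}), the function $\Theta_i(s):=\min\{G_i(\gamma(s)),H_i(\gamma(s))\}$ is nonpositive when $s_i=0$ and nonnegative when $s_i=1$. Proposition \ref{PM} gives $s$ with $\Theta(s)=0$. (If $N=0$, let $s$ be the only point of the cube.) The point $z:=\gamma(s)$ then satisfies the complementarity constraints with $i\in\mathcal J^*$. By (\ref{cube}) for the whole cube, $z\in C$, $e(z)=0$ and $g_i(z)\le0$ for $i\in I_g^*$.

The remaining inequalities are strict at $x^*$, so they hold at $z$ when $x$ is close enough to $x^*$. Hence $z\in\cF$, and
$$
d_\cF(x)\le t_N\le2\beta(1+\beta)^N\phi(x).
$$
This is (\ref{EB}). \BOX

Although the hypotheses involve Clarke subgradients, the resulting optimality condition involves only limiting ones.

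\begin{corollary}\label{pen}
Assume the hypotheses of Theorem \ref{main}, and let $x^*$ be a local minimizer over $\cF$ of a locally Lipschitz function $F$. Then $x^*$ is a local minimizer of $F+\mu\phi$ over $C$ for all large $\mu$. Moreover, $x^*$ is M-stationary: there are $\lambda_i^g\ge0$, a vector $\lambda^h$, and $\zeta_i\in\cN_\Omega(G_i(x^*),H_i(x^*))$ such that
$$
0\in\partial F(x^*)+\sum_{i\in I_g^*}\lambda_i^g\partial g_i(x^*)+\nabla h(x^*)^T\lambda^h+\sum_{i=1}^p\nabla(G_i,H_i)(x^*)^T\zeta_i+\cN_C(x^*).
$$
\end{corollary}
{\bf Proof.} The first assertion follows from (\ref{EB}) and Proposition \ref{calc}(iii). It gives $0\in\partial(F+\mu\phi)(x^*)+\cN_C(x^*)$. Now apply the limiting sum, maximum and chain rules, and use that $\partial d_\Omega\subseteq\cN_\Omega$ at points of $\Omega$. \BOX

\section{Sufficient conditions for CRSC and examples}

\begin{proposition}\label{suff}
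Each of the following implies that system (\ref{sys}) satisfies CRSC at $x^*$.
\begin{itemize}
\item[{\rm(i)}] Definition \ref{dRCPLD} holds with the points $x^k=x^*$ also admitted.
\item[{\rm(ii)}] The function $g$ is continuously differentiable, $C=\R^d$, and RCPLD holds at $x^*$.
\item[{\rm(iii)}] Whenever selections $a^k$ for some $\cA_\sigma$ at points $x^k\to x^*$ converge to $a$, and $T$ is a set of indices containing $\cE$, the families $(a_i^k)_{i\in T}$ and $(a_i)_{i\in T}$ have the same rank for large $k$.
\end{itemize}
\end{proposition}
{\bf Proof.} Under (i), the proof of Lemma \ref{link} applies to all sequences. Under (ii), each family has only one selection at $x^*$, so (i) holds. Under (iii), take $T=J(a)$. \BOX

Condition (iii) is a Clarke version of the relaxed constant rank condition in \cite[Section 4]{XY}. Our first example shows the three gains of Theorem \ref{main} at once.

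\begin{eg}\rm
Let $E\subset\R$ be a measurable set such that $E$ and its complement both have positive measure in every interval. Put $\theta(t):=\int_0^t(1+\mathbf 1_E(s))\,ds$, so that $\partial^c\theta(t)=[1,2]$ for all $t$. With $u(x):=x_1-x_2x_3$, consider at the origin of $\R^3$ the system
$$
g_1:=\theta\circ u\le0,\qquad g_2:=-u\le0,\qquad g_3:=u^2\le0,\qquad (x_2,\ x_2-x_3^2)\in\Omega .
$$
All Clarke subgradients of the $g_i$ are multiples of $\nabla u$. The multiples are positive for $g_1$ and negative for $g_2$, and $\nabla u(0)=(1,0,0)$. The gradients that a pattern adds at the origin are all equal to $(0,1,0)$ or all equal to $(0,-1,0)$. So $J(a)=\{g_1,g_2,g_3\}$ for every selection $a$ at the origin, and the rank on this set is one at every point. Thus CRSC holds, and Theorem \ref{main} gives an error bound.

On the other hand, $g_1$ is not regular on any open set, and strict complementarity fails. RCPLD also fails, since $\nabla g_3$ vanishes at the origin but not on a neighborhood of it. Finally, the branch $x_2=0\le x_2-x_3^2$ has no error bound: its only feasible point is the origin, while its residual at $(0,0,t)$ is $t^2$. So the result cannot be obtained branch by branch.
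\end{eg}

The remaining examples mark the limits of the theorem.

\begin{eg}[Limiting subgradients do not suffice]\label{ex-lim}\rm
Choose nonnegative $C^\infty$ functions $\chi_1,\chi_2$ on $\R$ as follows. The function $\chi_1$ is supported in $[2,3]$, and $\chi_1(5/2)=1$. The function $\chi_2$ is supported in $(1,4)$ and equals $1$ on $[2,3]$. With $\varepsilon_k:=\exp(-k^2)$, the functions
$$
\omega_1(t):=\sum_{k\ge1}\varepsilon_k\chi_1(4^kt),\qquad \omega_2(t):=\sum_{k\ge1}(\varepsilon_k)^k\chi_2(4^kt)
$$
are $C^\infty$. Consider at the origin of $\R^2$ the single constraint
$$
g(x):=\min\{\omega_1(x_1)-x_2,\ \omega_1(x_1)+x_2,\ \omega_2(x_1)\}\le0 .
$$
Each limiting subgradient of $g$ is the gradient of a term that attains the minimum. If the third term attains it, then $\omega_1(x_1)>0$ or $\omega_2(x_1)=0$. In both cases $\omega_2'(x_1)=0$. So every limiting subgradient is zero or has norm at least one, and RCPLD in the sense of \cite{XY} holds.

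The feasible set is $\{x:\omega_1(x_1)-|x_2|\le0\}$. Let $\ell$ be a Lipschitz constant of $\omega_1(x_1)-|x_2|$. At $x^k:=(\frac52\,4^{-k},0)$ we have $d_\cF(x^k)\ge\varepsilon_k/\ell$ and $g(x^k)=(\varepsilon_k)^k$. Hence (\ref{EB}) fails, even with $\phi$ replaced by any positive power of $\phi$.
\end{eg}

\begin{eg}[The assumption on $C$ cannot be omitted]\rm
Let $C\subset\R^3$ be the epigraph of the function $g$ in Example \ref{ex-lim}, and impose the linear constraint $x_3\le0$. The nonzero normals to $C$ are positive multiples of $(v,-1)$, where $v=0$ or $\|v\|\ge1$. So $(0,0,-1)$ is isolated among the unit normals. It is also the only unit normal that is positively dependent with the constraint gradient $(0,0,1)$. Thus both CRSC and Clarke RCPLD hold at the origin. Yet the points $(x^k,g(x^k))\in C$ have residual $(\varepsilon_k)^k$, and their distance to the feasible set is at least $\varepsilon_k/\ell$.
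\end{eg}

\begin{eg}[Punctured CRSC does not suffice]\rm
On $\R$, let $g_4(x):=x^2$, and for $j=1,2,3$ let
$$
g_j(x):=|x|\big(\sin(8\ln|x|+2\pi j/3)-2\big),\qquad g_j(0):=0 .
$$
These three functions are Lipschitz and nonpositive. At each $x\neq0$, one of their derivatives is at least $1$ and another is at most $-1$. So punctured CRSC holds at $0$. The feasible set is $\{0\}$ and the residual is $x^2$, so there is no error bound.
\end{eg}

\section{Applications to bilevel programs}

In this section the letters $f,g,h,G,H$ denote the data of the bilevel program
$$
\min\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad H(x,y)=0,\quad y\in S(x).
$$
Here $S(x)$ is the solution set of the lower level problem
$$
\min_y\{f(x,y):g(x,y)\le0,\ h(x,y)=0\},
$$
and we write $V(x)$ for its optimal value. We assume that $F$ is locally Lipschitz, that $G,H$ are $C^1$, and that $f,g,h$ are $C^2$. With $\mathcal L:=f+u^Tg+v^Th$, the combined program of Ye and Zhu \cite{YZ} is
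$$
\begin{array}{lrl}
({\rm CP})\qquad&\displaystyle\min_{x,y,u,v}&F(x,y)\\
&\text{s.t.}&f(x,y)-V(x)\le0,\quad G(x,y)\le0,\\
&&H(x,y)=0,\quad h(x,y)=0,\quad\nabla_y\mathcal L(x,y,u,v)=0,\\
&&(-g_i(x,y),u_i)\in\Omega\ \text{ for all }i .
\end{array}
$$
If $V$ is Lipschitz near $x^*$, the constraints locally have the form (\ref{sys}), with no abstract set. The only nonsmooth function is $f-V$, and
$$
\partial^c(f-V)(x,y)=\nabla f(x,y)-\partial^cV(x)\times\{0\}.
$$
A selection is therefore determined by the point and by one vector in $\partial^cV(x)$.

\begin{thm}\label{bilevel}
Let $z^*=(x^*,y^*,u^*,v^*)$ be a local solution of {\rm(CP)}, and let $V$ be Lipschitz near $x^*$. Suppose that the constraints of {\rm(CP)} satisfy CRSC or Clarke RCPLD at $z^*$. Then they have the error bound property at $z^*$, and $z^*$ is M-stationary. For all large $\mu$, the point $z^*$ is an unconstrained local minimizer of
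$$
F+\mu\Big((f-V)_++\|G_+\|+\|H\|+\|h\|+\|\nabla_y\mathcal L\|+\sum_id_\Omega(-g_i,u_i)\Big).
$$
\end{thm}
{\bf Proof.} Apply Theorem \ref{main} and Corollary \ref{pen} with $C$ equal to the whole space. The expression in parentheses is at least the residual $\phi$ of this system. \BOX

In \cite[Theorem 5.2]{XY}, exact penalization of (CP) is obtained from a full rank condition, which forces $z^*$ to be an isolated feasible point. In \cite[Theorem 5.3]{XY}, the constant rank condition of Proposition \ref{suff}(iii) is imposed on an upper estimate of $\partial^cV$, and the conclusion is M-stationarity. Theorem \ref{bilevel} shows that this constant rank condition also gives an error bound and an exact penalty. Moreover, the rank needs to be checked only on the sets $J(a)$.

\begin{eg}\rm
Let $b_1,b_2$ be $C^2$ functions on $\R^d$ that vanish at $0$ and have different gradients there. Take the lower level problem $\min\{y:y\ge b_1(x),\ y\ge b_2(x)\}$ and the upper level constraint $b_1(x)=b_2(x)$. With $s_i:=y-b_i(x)$, we have $f-V=\min\{s_1,s_2\}$. Consider the feasible point $x=0$, $y=0$, $u=(1,0)$ of (CP). It is not isolated, strict complementarity fails for the pair $(s_2,u_2)$, and $f-V$ is not regular there.

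Here $e=(s_2-s_1,\ 1-u_1-u_2,\ s_1)$. At every nearby point its gradients have rank three, and their span contains $\nabla s_2$ and $\partial^c(f-V)$. Adding $\nabla u_2$ always gives rank four. So Proposition \ref{suff}(iii) holds, and Theorem \ref{bilevel} applies to every $F$ for which this point is a local solution.
\end{eg}

\end{document}
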